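\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\sZ}{\mathscr Z}
\newcommand{\sM}{\mathscr M}
\newcommand{\sN}{\mathscr N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hV}{\widehat V}
\newcommand{\uV}{\underline V}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Turnpikes Selected by Small Noise in Dissipative Nonlinear Stochastic Optimal Control Problems}
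\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study nonlinear stochastic optimal control problems on a long horizon $[0,T]$ with a small diffusion $\e\sigma$, which may be degenerate and may depend on the control. The noise-free problem is assumed to be smooth, coercive, uniformly stabilizable, nondegenerate in the control, and strictly dissipative with respect to its set of optimal steady states. This set may be a continuum and may be singular. Under a finite-order condition we prove that, as $\e\to0$ and $\e^2T\to\infty$, optimal pairs concentrate in time average on those optimal steady states that minimize $\la P\sigma,\sigma\ra$, where $P$ is the maximal solution of a local algebraic Riccati equation. The finite-order condition is automatic for analytic data and cannot be dropped for smooth data. Suppose further that the optimal steady states form a connected, normally nondegenerate manifold of positive dimension, on which this penalty has a unique, nondegenerate minimum. Then the noise produces an exponential turnpike, up to a mean-square error $O(\e|\log\e|)$, with a rate of exact order $\e$. For initial states on the manifold we also identify the path along which the turnpike is reached.

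\medskip
\noindent{\bf Keywords.} Turnpike property, nonlinear stochastic control, small noise, static optimization, dissipativity, Riccati equation.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49L20, 49N10, 93C70.

\section{Introduction}

Fix a complete probability space $(\Omega,\mathscr F,\mathbb P)$ carrying a finite-dimensional standard Brownian motion $W$, and write $\mathbb F$ for the augmented filtration of $W$. For a small parameter $\e>0$, we consider the state equation in $\R^n$
\begin{equation}\label{state}
dX(t)=f(X(t),u(t))\,dt+\e\,\sigma(X(t),u(t))\,dW(t),\qquad X(0)=x,
\end{equation}
together with the cost
\[
J_T^\e(x;u(\cdot))=\E\int_0^T\ell(X(t),u(t))\,dt .
\]
Controls range over the space $\mathscr U[0,T]$ of square-integrable, $\mathbb F$-progressively measurable, $\R^m$-valued processes.

\medskip
\noindent{\bf Problem (SC)$_T^\e$.} Given $x\in\R^n$, minimize $J_T^\e(x;u(\cdot))$ over $\mathscr U[0,T]$.

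\medskip
The infimum is denoted by $V_T^\e(x)$. Since the problem is not convex, it need not be attained. We call a pair $Z=(X,u)$ {\it nearly optimal} if its cost is at most $V_T^\e(x)+\e^2$. Such pairs always exist, and they include all optimal pairs.

A turnpike theorem states that for large $T$ these pairs stay close to a steady state during most of $[0,T]$. Without noise, the candidates are the solutions of the static problem
\begin{equation}\label{static0}
\text{minimize }\ell(x,u)\quad\text{subject to } f(x,u)=0 .
\end{equation}
Let $\ell^*$ be its value, $\sZ\subset\R^{n+m}$ its set of solutions, and $\sM\subset\R^n$ the projection of $\sZ$.

For linear-quadratic (LQ) problems, Sun, Wang and Yong \cite{SWY} found how noise changes \eqref{static0}. The diffusion does not give a second constraint. It enters the objective through the term $\frac{\e^2}2\la P\sigma,\sigma\ra$, where $P$ solves an algebraic Riccati equation (ARE). They suggested that this idea should also matter for general stochastic control problems. In their strictly convex setting $\sZ$ is one point, which a small noise displaces only slightly. In a nonlinear problem $\sZ$ may consist of several points, or of a continuum, for instance because of a symmetry or because the cost involves only some outputs of a redundant system. The noise-free problem then need not prefer any of them. If $\sZ$ is the set of minima of $\ell$, for example, resting at any point of $\sZ$ is optimal for every $T$. We show that in such situations the Riccati penalty decides where the turnpike lies.

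For $z\in\sZ$, let $P(z)$ be the maximal solution of the ARE of the LQ approximation at $z$; see \eqref{ARE}. The relevant static problem turns out to be
\begin{equation}\label{static1}
\text{minimize }U(z)=\tfrac12\la P(z)\sigma(z),\sigma(z)\ra\quad\text{subject to } z\in\sZ .
\end{equation}
Let $\kappa$ be its value and $\sZ^*$ its set of solutions. Our standing hypotheses are smoothness and coercivity (H1), uniform stabilizability of the drift (H2), strict dissipativity with a smooth storage function and nondegeneracy in the control (H3), and a finite-order condition (H4) that holds for analytic data. They require no convexity in the state, no ellipticity of the noise and no regularity of $\sZ$. We prove three results for small $\e$.

\medskip
(A) {\it Selection} (Theorem \ref{thm:select}). As $\e\to0$ and $\e^2T\to\infty$, nearly optimal pairs satisfy
\[
\frac1TV_T^\e(x)=\ell^*+\e^2\kappa+o(\e^2),\qquad \frac1T\,\E\int_0^T\dist(Z(t),\sZ^*)^2dt\to0 .
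\]
Example \ref{ex:flat} shows that the expansion can fail if (H4) is dropped.

\medskip
(B) {\it Exponential turnpike} (Theorem \ref{thm:exp}). Suppose in addition that $\sM$ is a connected manifold of positive dimension, that dissipativity holds with a quadratic margin, and that \eqref{static1} has a unique, nondegenerate solution $(x^*,u^*)$. Then, with $K,\mu>0$ independent of $\e$, $T$ and $x$,
\[
\E|X(t)-x^*|^2\le K(1+|x|^2)\big[e^{-\mu\e t}+e^{-\mu\e(T-t)}\big]+K\e|\log\e|,\qquad 0\le t\le T .
\]

(C) {\it Entry path} (Theorem \ref{thm:path}). In the setting of (B), let $x\in\sM$, $\e\to0$ and $\e T\to\infty$. Then the limits of $s\mapsto X(s/\e)$ minimize $\int_0^\infty[\frac12|\dot\gamma|_\gamma^2+U(\gamma)-\kappa]ds$ among paths in $\sM$ starting at $x$, for an explicit Riemannian metric. In particular the rate in (B) has the right order.

\medskip
The turnpike idea comes from economics \cite{DSS}. Exponential estimates for deterministic problems with an isolated optimal steady state are proved in \cite{PZ,DGSW,TZ}. Dissipativity with respect to a set gives closeness to that set \cite{TZh}, and with two optimal steady states the turnpike can depend on the boundary data \cite[Remark 2]{Tr}. The stochastic theory that followed \cite{SWY} is mostly LQ; see \cite{SY,JJSY,BJ,HLWX}. For nonlinear problems with uncontrolled, nondegenerate noise of fixed size, Conforti \cite{Co} proves exponential turnpike estimates by coupling. There the turnpike is a stationary law, defined through an ergodic Hamilton--Jacobi--Bellman equation.

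The closest results to (A) concern systems in which both the control and an additive noise act on every coordinate. Anantharaman, Iturriaga, Padilla and S\'anchez-Morgado \cite{AIPS}, and in a different scaling Arapostathis, Biswas and Borkar \cite{ABB}, select among finitely many hyperbolic equilibria by the trace of a Riccati solution. Anantharaman \cite{An} treats more general minimizing sets in a Lagrangian setting. If $f=u$, $\sigma=I$ and $\ell=\frac12|u|^2+\ell_0(x)$, the long-run value is the lowest eigenvalue of $-\frac{\e^4}2\Delta+\ell_0$. In that case the expansion in (A) is of the type of Melin's inequality \cite{Me}, and concentration inside a manifold of minima is the miniwell effect of Helffer and Sj\"ostrand \cite{HS}. These two results guided our statements, but \eqref{state} in general admits no reduction to a linear eigenvalue problem. In economics, the selection of a steady state by risk is used as an approximation device \cite{CRW}. We know of no earlier results like (B) and (C) for nonlinear systems with degenerate or controlled diffusion.

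The proof of (A) splits the cost into a mean part and a fluctuation part, as in the last theorem of \cite{SWY}, but on time blocks of fixed length. By itself this yields only the minimal nonnegative solution of an ARE. To reach the maximal one, we correct the storage function by means of center-stable manifolds. The main difficulty in (B) is that the penalty acts at order $\e^2$, while the errors must not accumulate as $T\to\infty$. We handle it by comparing the value function with its own minimum at a shorter horizon.

Section \ref{sec:pre} contains estimates that are uniform in $T$ and $\e$. Section \ref{sec:static} formulates the static problem and gives two examples. Section \ref{sec:ric} treats the Riccati equation. Result (A) is proved in Section \ref{sec:select}, and results (B) and (C) in Section \ref{sec:exp}. Section \ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

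Matrices carry the Frobenius inner product, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. We write $z=(x,u)$. Under time integrals, functions of $z$ are evaluated at $Z(t)$ unless stated otherwise. The letters $K$ and $c$ denote positive constants that may vary and never depend on $\e$, the horizon, the initial state or the control. The notation $a\asymp b$ means $cb\le a\le Kb$. All statements are made for $\e\le\e_0$, where $\e_0>0$ depends only on the data. For $\varphi\in C^2(\R^n)$ we put
\[
\cL\varphi=\la\nabla\varphi,f\ra+\tfrac{\e^2}2\la D^2\varphi\,\sigma,\sigma\ra .
\]

We first recall classical facts about the ARE; see \cite{LR}. Let $(A,B)$ be stabilizable, and let $q(y,v)\ge0$ be a quadratic form with $R=q_{vv}>0$. A symmetric matrix $\Pi$ solves the associated ARE exactly when, for some matrix $\Theta$,
\begin{equation}\label{square}
q(y,v)+\la\Pi y,Ay+Bv\ra=\tfrac12\la R(v-\Theta y),v-\Theta y\ra\qquad\text{for all }y,v .
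\end{equation}

\begin{lemma}\label{lem:ARE}
{\rm(i)} There is a maximal solution $\Pi$, and $\Pi\ge0$. It is the only solution for which $A+B\Theta$ has no eigenvalue with positive real part. If $q$ is positive definite, then $\Pi>0$, $A+B\Theta$ is Hurwitz, and $\Pi$ depends smoothly on $(A,B,q)$.

{\rm(ii)} If $A+B\Theta'$ is Hurwitz, define the symmetric matrix $\Pi'$ by $q(y,\Theta'y)+\la\Pi'y,(A+B\Theta')y\ra=0$. Then $\Pi'\ge\Pi$, and $\Pi$ is a limit of such matrices.

{\rm(iii)} Let $\frac12\la\Sigma(t)y(0),y(0)\ra$ be the minimum of $\int_0^tq(y,v)ds$ subject to $\dot y=Ay+Bv$. Then $\Sigma(t)$ is continuous in $(A,B,q)$ and increases, as $t\to\infty$, to a nonnegative solution of \eqref{square}. If $dy=(Ay+Bv)dt+\sigma_0dW$ with $y(0)=0$ and $v\in\mathscr U[0,N]$, then
\[
\E\int_0^Nq(y,v)dt\ge\frac12\int_0^N\la\Sigma(t)\sigma_0,\sigma_0\ra dt .
\]
\end{lemma}

Our first two hypotheses are the following.

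\medskip
\noindent{\bf(H1)} The maps $f,\sigma,\ell$ are $C^\infty$. The first and second derivatives of $f$ and $\sigma$ and the second derivatives of $\ell$ are bounded, and $\ell(z)\ge c|z|^2-K$.

\medskip
\noindent{\bf(H2)} There are matrices $\Theta_0$ and $M>0$ such that $M(f_x+f_u\Theta_0)+(f_x+f_u\Theta_0)^\top M\le-I$ on $\R^{n+m}$.

\medskip
For an affine drift, (H2) is ordinary stabilizability. It also holds for $f=g(x)+u$ with $g$ Lipschitz. Under (H2) the map $x\mapsto-Mf(x,\Theta_0x)$ is strongly monotone and therefore has a zero. Hence $\sZ$ is nonempty and compact.

All our comparison controls are built in one way. A progressively measurable pair $(\xi,\nu)$ is a {\it reference with residuals} $r_1,r_2$ if
\[
d\xi=[f(\xi,\nu)+r_1]dt+[\e\sigma(\xi,\nu)+r_2]dW .
\]
To {\it track} it means to use the control $u=\nu+\Theta_0(X-\xi)$ in \eqref{state}.

\begin{lemma}\label{lem:track}
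Let {\rm(H1)--(H2)} hold and $p\in\{2,4\}$. If a reference is tracked on $[s,t]$, then
\[
\|X(t)-\xi(t)\|_p\le Ke^{-c(t-s)}\|X(s)-\xi(s)\|_p+K\sup_{[s,t]}\big(\|r_1\|_p+\|r_2\|_p\big).
\]
\end{lemma}

\begin{proof}
The drift of $\Delta=X-\xi$ is $\bar A\Delta-r_1$, where $\bar A$ is an average of values of $f_x+f_u\Theta_0$. Its diffusion is at most $K\e|\Delta|+|r_2|$. By (H2) and Young's inequality, the drift of $\la M\Delta,\Delta\ra^{p/2}$ is at most $-c|\Delta|^p+K(|r_1|^p+|r_2|^p)$. Gronwall's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem:unif}
Let {\rm(H1)--(H2)} hold. If $J_T^\e(x;u(\cdot))\le V_T^\e(x)+1$, then
\begin{equation}\label{moment}
\E|X(t)|^2+\E\int_t^{(t+1)\wedge T}|Z|^2ds\le K(1+|x|^2),\qquad 0\le t\le T .
\end{equation}
Moreover, for all $x,h\in\R^n$,
\begin{align}
|V_T^\e(x+h)-V_T^\e(x)|&\le K(1+|x|+|h|)|h|,\label{lip}\\
V_T^\e(x+h)+V_T^\e(x-h)-2V_T^\e(x)&\le K(1+|x|)|h|^2 .\label{semi}
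\end{align}
\end{lemma}

\begin{proof}
Put $a_t=1+\E|X(t)|^2$ and $\mathsf M=1+|x|^2+\sup_t\E\int_t^{(t+1)\wedge T}|Z|^2ds<\infty$. The standard estimate for \eqref{state} on intervals of length at most one gives $a_t\le K\mathsf M$.

Given $s<t$, form a competitor that equals $Z$ up to time $s$, tracks the constant pair $(0,0)$ on $[s,t]$, and tracks $Z$ on $[t,T]$. By Lemma \ref{lem:track}, it costs at most $K(a_s+t-s)$ on $[s,t]$. At a time $r\ge t$ it differs from $Z$ by at most $Ke^{-c(r-t)}\sqrt{a_s+a_t}$ in $L^2$. Comparing costs and using (H1), we obtain
\begin{equation}\label{cut}
\E\int_s^t|Z|^2dr\le K\Big[t-s+\sqrt{(a_s+a_t)\mathsf M}\Big],
\end{equation}
where $a_t$ may be omitted if $t=T$. Hence every subinterval of length $N\ge1$ contains a time $r$ with $a_r\le K(1+\mathsf M/N)$. Each subinterval of length at most one therefore lies in an interval $[s,t]$ of length at most $2N+1$ whose endpoints are such times, or $0$, or $T$. Applying \eqref{cut} again gives
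\[
\mathsf M\le1+|x|^2+KN+K\sqrt{(1+|x|^2+\mathsf M/N)\mathsf M}.
\]
A large fixed $N$ yields $\mathsf M\le K(1+|x|^2)$, which proves \eqref{moment}.

Now track $Z$ from the initial states $x\pm h$, obtaining pairs $Z^\pm$ with $\|Z^\pm(t)-Z(t)\|_4\le Ke^{-ct}|h|$. The process $\Delta=X^++X^--2X$ starts at $0$. It has drift $(f_x+f_u\Theta_0)(Z)\Delta$ and diffusion $O(\e|\Delta|)$, up to terms $O(|Z^+-Z|^2+|Z^--Z|^2)$. The proof of Lemma \ref{lem:track} gives $\|\Delta(t)\|_2\le Ke^{-ct}|h|^2$. Taylor's formula for $\ell$ and \eqref{moment} now bound the first and second differences of the three costs by the right sides of \eqref{lip} and \eqref{semi}. It remains to let the cost of $Z$ tend to $V_T^\e(x)$ and, for \eqref{lip}, to exchange $x$ and $x+h$.
\end{proof}

\section{Dissipativity and the Static Optimization Problem}\label{sec:static}

The next hypotheses concern only the noise-free problem.

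\medskip
\noindent{\bf(H3)} There is $S\in C^\infty(\R^n)$ such that
\[
L:=\ell-\ell^*+\la\nabla S,f\ra>0\quad\text{outside }\sZ .
\]
Moreover $L_{uu}>0$ on $\sZ$, and distinct points of $\sZ$ have distinct $x$-components.

\medskip
\noindent{\bf(H4)} For some integer $k\ge2$, we have $|f|^k\le KL$ in a neighborhood of $\sZ$.

\medskip
The first part of (H3) is strict dissipativity, with storage function $-S$. The second part is automatic if $f$ is affine in $u$ and $\ell_{uu}>0$. Note that $L=0$ on $\sZ$. Since $f$ vanishes on the zero set of $L$, the \L ojasiewicz inequality \cite{BM} shows that (H4) holds whenever $f$, $\ell$ and $S$ are real analytic near $\sZ$.

Write $\rho(z)=\dist(z,\sZ)$ and $\rho_0(x)=\dist(x,\sM)$.

\begin{lemma}\label{lem:normal}
Let {\rm(H1)--(H3)} hold. After a change away from $\sM$, the function $S$ in {\rm(H3)} has compact support. Then
\begin{equation}\label{basic}
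|f|+|\nabla L|\le K\rho,\qquad L\ge c_\delta(1+|z|^2)\ \text{ on }\{\rho\ge\delta\}\ \text{ for each }\delta>0 .
\end{equation}
Moreover, there is $\bar u\in C_c^\infty(\R^n;\R^m)$ such that
\begin{equation}\label{ubar}
|u-\bar u(x)|^2\le KL(x,u)\qquad\text{for all }(x,u).
\end{equation}
\end{lemma}

\begin{proof}
Choose $r$ with $\ell-\ell^*\ge c(1+|z|^2)$ for $|x|\ge r$. Replace $S$ by $\chi\circ S$, where $\chi$ is smooth and bounded, $0\le\chi'\le1$, and $\chi$ is the identity near $S(\{|x|\le r\})$. The new $L$ is $\chi'L+(1-\chi')(\ell-\ell^*)$, so we may assume that $S$ is bounded. Multiplying $S$ by a cutoff $\zeta$, equal to $1$ for $|x|\le r$, turns $L$ into
\[
\zeta L+(1-\zeta)(\ell-\ell^*)+S\la\nabla\zeta,f\ra .
\]
For $r\le|x|\le r+1$, both $L$ and $\ell-\ell^*$ are at least $c(1+|z|^2)$. Let $\zeta$ decrease there from $1$ to $1-\delta$, with $\delta$ small. Beyond, let it decrease to $0$ with a gradient much smaller than $\delta$. Positivity is preserved. Now \eqref{basic} follows from (H1) and the vanishing of $f$ and $\nabla L$ on $\sZ$.

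Let $(x_0,u_0)\in\sZ$. For $x$ near $x_0$, we have $L_{uu}\ge cI$ on a fixed ball around $u_0$, and $L\ge c(1+|u|^2)$ outside this ball. So $L(x,\cdot)$ has a unique minimizer $\bar u(x)$. It is smooth by the implicit function theorem and satisfies \eqref{ubar}. This defines $\bar u$ near $\sM$. By \eqref{basic}, any cutoff of it that leaves it unchanged near $\sM$ satisfies \eqref{ubar} everywhere.
\end{proof}

From now on $S$ has compact support, and we set $g(x)=f(x,\bar u(x))$.

For $z\in\sZ$, the pair $A=f_x(z)$, $B=f_u(z)$ is stabilizable by (H2). In particular $(A,B)$ has rank $n$, and \eqref{static0} has a unique Lagrange multiplier $\lambda$ at $z$. With the derivatives of $H=\ell+\la\lambda,f\ra$ evaluated at $z$, consider the ARE
\begin{equation}\label{ARE}
PA+A^\top P+H_{xx}-(PB+H_{xu})H_{uu}^{-1}(B^\top P+H_{ux})=0 .
\end{equation}
Since $\nabla L(z)=0$, we have $\lambda=\nabla S(x)$. The nonnegative quadratic form $q_z(\zeta)=\frac12\la D^2L(z)\zeta,\zeta\ra$ therefore satisfies
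\[
q_z(\zeta)=\tfrac12\la D^2H(z)\zeta,\zeta\ra+\la D^2S(x)y,Ay+Bv\ra,\qquad\zeta=(y,v).
\]
Thus $R=H_{uu}=L_{uu}>0$, and $P$ solves \eqref{ARE} if and only if $\Pi=P-D^2S(x)$ solves \eqref{square} for $q_z$. By Lemma \ref{lem:ARE}, equation \eqref{ARE} has a maximal solution $P(z)$, which does not depend on the choice of $S$. It may be indefinite, and it need not be stabilizing.

\medskip
\noindent{\bf Problem (O).} Minimize $U(z)=\frac12\la P(z)\sigma(z),\sigma(z)\ra$ over $z\in\sZ$.

\medskip
Recall that $\kappa=\inf_\sZ U$. Put
\[
G=\tfrac12\la D^2S\,\sigma,\sigma\ra,\qquad \Lambda=L+\e^2(G-\kappa),\qquad \hV_\tau=V_\tau^\e-\tau(\ell^*+\e^2\kappa)-S .
\]
Then $U=G+\frac12\la\Pi\sigma,\sigma\ra$ on $\sZ$, and $\Lambda=\ell-\ell^*-\e^2\kappa+\cL S$. The value function is continuous, and so is the cost of a fixed control as a function of $x$. Hence the dynamic programming principle holds with its usual proof (see \cite[Chapter 4]{YZ}). By It\^o's formula it reads
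\begin{equation}\label{DP}
\hV_{\tau+s}(x)=\inf_{u(\cdot)}\E\Big[\int_0^s\Lambda\,dt+\hV_\tau(X(s))\Big].
\end{equation}
By conditioning, an inequality valid for all initial states and controls may be applied on any later time interval. In particular $t\mapsto\E[\int_0^t\Lambda\,dr+\hV_{T-t}(X(t))]$ is nondecreasing. For a nearly optimal pair its total increase is at most $\e^2$, so
\begin{equation}\label{window}
\E\int_s^t\Lambda\,dr\le\E\hV_{T-s}(X(s))-\E\hV_{T-t}(X(t))+\e^2,\qquad0\le s\le t\le T .
\end{equation}

The following lemma computes the cost of tracking an accurate reference.

\begin{lemma}\label{lem:cost}
Let {\rm(H1)--(H3)} hold. Suppose that a reference $(\xi,\nu)=z_0+\zeta$ is tracked on $[s,t]$, where the process $z_0$ takes values in $\sZ$, $\|\zeta\|_4\le K_0\e$ and $\|r_1\|_2+\|r_2\|_2\le K_0\e^2$. Put $a=\|X(s)-\xi(s)\|_2$. Then, with $K$ depending on $K_0$,
\[
\E\int_s^t\Lambda\,dr\le\E\int_s^t\big[q_{z_0}(\zeta)+\e^2(G(z_0)-\kappa)\big]dr+K\big[a^2+\e^2+\e^3(t-s)\big].
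\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:track} shows that $\Delta=Z-z_0-\zeta$ satisfies $\|\Delta(r)\|_2\le K(ae^{-c(r-s)}+\e^2)$. By \eqref{basic}, Taylor's formula and quadratic growth,
\begin{align*}
L(Z)&\le q_{z_0}(\zeta)+K\big(|\zeta|^3+|\zeta||\Delta|+|\Delta|^2\big),\\
G(Z)&\le G(z_0)+K\big(|\zeta+\Delta|+|\zeta+\Delta|^2\big).
\end{align*}
Take expectations and integrate.
\end{proof}

We close this section with two examples. The first illustrates the results, and the second explains (H4).

\begin{example}\label{ex:ring}
Let $n=m=2$, let $W$ be scalar, put $e_1=(1,0)^\top$, and let $D$ be any matrix. Consider
\[
dX=u\,dt+\e(2X+Du-e_1)\,dW,\qquad\ell=\tfrac12|u|^2+\ell_0(x),
\]
where $\ell_0$ is smooth, equals $\frac12(|x|-1)^2$ for $|x|\ge\frac12$, and is positive for $|x|<\frac12$. Hypotheses (H1)--(H4) hold with $S=0$, and $\sM$ is the unit circle. Without noise, an optimal state that starts on the circle never moves.

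At $x=(\cos\varphi,\sin\varphi)$, the ARE is $P^2=xx^\top$. So $P=xx^\top$ and $U=\frac12(2-\cos\varphi)^2$. By Theorem \ref{thm:exp}, for small $\e>0$ the point $e_1$ is the turnpike for every initial state. The metric in Theorem \ref{thm:path} is the Euclidean one. Starting on the circle at an angle in $(0,\pi)$, the state follows in the limit the solution of
\[
\dot\varphi=-\sqrt{(1-\cos\varphi)(3-\cos\varphi)}
\]
in the slow time $s=\e t$.
\end{example}

\begin{example}\label{ex:flat}
Let $n=m=5$ and $x=(p,\zeta,y)\in\R^2\times\R\times\R^2$. Put $a_i(p)=1-3p_i^4$ and
\[
g_0(x)=\big(-\zeta p_2,\ \zeta p_1,\ 0,\ a_1(p)y_1,\ a_2(p)y_2\big).
\]
Take $f=g_1(x)+u$ and $\ell=\frac12|u|^2+\ell_0(x)$, where for $|x|\le3$
\[
g_1=g_0,\qquad\ell_0=(|p|^2-1)^2+e^{-1/\zeta^2}+|y|^4 .
\]
Extend these smoothly, so that $g_1$ has compact support, and $\ell_0$ is positive for $|x|\ge3$ and equals $|x|^2$ for large $|x|$. Let the noise consist of the terms $\e\,dW_1$ and $\e\,dW_2$ in the equations for $y_1$ and $y_2$. Then (H1)--(H3) hold with $S=0$, $\ell^*=0$ and $\sM=\{|p|=1,\ \zeta=0,\ y=0\}$.

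The ARE decouples, and its $y_i$-part is $2a_iP-P^2=0$. Hence $U=a_1^++a_2^+$, and $\kappa\ge\frac14$ because $\min_ip_i^4\le\frac14$ on the circle.

On the other hand, each $a_i$ has mean $-\frac18$ over the circle. Start at a point $x_\e$ with $|p|=1$, $y=0$ and $\zeta=(3|\log\e|)^{-1/2}$, and use $u=(g_0-g_1)(X)$. Then $p$ rotates with period $2\pi/\zeta$. Each $y_i(t)$ is a centered Gaussian variable of variance at most $4\e^2e^{K/\zeta}=\e^{2-o(1)}$. Along this process $\ell\le\e^3+K|y|^4$. So $V_T^\e(x_\e)\le2\e^3T$ for all $T$ and small $\e$, and the conclusion \eqref{value} below is false. Slow circulation near $\sZ$ is cheaper here than staying near any one point of $\sZ$.
\end{example}

\section{Convergence of the Riccati Equation}\label{sec:ric}

The matrices $\Sigma(t)$ of Lemma \ref{lem:ARE} need not converge to the maximal solution, because $q_z$ may vanish on an unstable mode. We now show that a better choice of $S$ removes this defect at all points of $\sZ$ at once. A tilde marks objects built from $\tilde S$ in place of $S$.

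\begin{theorem}\label{thm:ric}
Let {\rm(H1)--(H4)} hold. There is $\tilde S\in C_c^4(\R^n)$ such that $\tilde L\ge L/2$ and
\[
\tilde\Sigma_z(t)\to P(z)-D^2\tilde S(x)\quad\text{as }t\to\infty,\ \text{ uniformly in }z=(x,u)\in\sZ .
\]
Moreover $P$ is continuous on $\sZ$. In particular $\sZ^*$ is nonempty and compact.
\end{theorem}

\begin{proof}
{\it Step 1: a local correction.} Fix $x_0\in\sM$. Let $E^u$ and $E^{cs}$ be the spectral subspaces of $Dg(x_0)$ for the eigenvalues with positive and nonpositive real part. We construct a function $0\le\varphi\in C^4$, supported in the unit ball around $x_0$, such that
\begin{equation}\label{local}
\la\nabla\varphi,f\ra\ge c\varphi-KL,\qquad\ker D^2\varphi(x_0)=E^{cs}.
\end{equation}
In this step the constants may depend on $x_0$. If $E^u=\{0\}$, take $\varphi=0$.

Otherwise we use the center-stable manifold theorem \cite{Ke}: the smooth field $g$, which vanishes at $x_0$, has a locally invariant $C^4$ manifold through $x_0$ with tangent space $E^{cs}$. Write it as $\{\eta=0\}$, where $\eta$ is an $E^u$-valued $C^4$ map and $D\eta(x_0)$ is the projection onto $E^u$ along $E^{cs}$. The map $D\eta\,g-Dg(x_0)\eta$ vanishes on the manifold, and its derivative vanishes at $x_0$. So it is $o(|\eta|)$ as $x\to x_0$.

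By Lyapunov's theorem there is therefore a positive definite quadratic form in $\eta$, denoted by $\varphi_0$, with $\la\nabla\varphi_0,g\ra\ge3c\varphi_0$ near $x_0$. We have $|\nabla\varphi_0|^2\le K\varphi_0$, and $|f-g|^2\le KL$ by \eqref{ubar}. Hence, for $x$ near $x_0$ and all $u$,
\[
\la\nabla\varphi_0,f\ra\ge2c\varphi_0-KL .
\]
Let $\chi$ be a cutoff supported in that neighborhood, with $0\le\chi\le1$ and $\chi=1$ near $x_0$. Then
\[
k\chi^{k-1}|\nabla\chi||f|\le c\chi^k+KL .
\]
Near $\sZ$ this follows from Young's inequality and (H4), and elsewhere from \eqref{basic}. Thus $\varphi=\chi^k\varphi_0$ satisfies \eqref{local}. Evaluating \eqref{local} on $\sZ$ shows also that $\varphi=0$ on $\sM$.

{\it Step 2: summing the corrections.} For an integer $j\ge1$, consider the following property of $x$: no eigenvector of $Dg(x)$ whose eigenvalue has real part at least $1/j$ lies in the complexified kernel of $D^2\varphi(x)$. This property is open and holds at $x_0$. For each $j$, cover $\sM$ by finitely many such open sets. We obtain countably many functions $\varphi_i$ as in Step 1, with constants $c_i,K_i$. For $x\in\sM$, no eigenvector of $Dg(x)$ whose eigenvalue has positive real part is annihilated by all the matrices $D^2\varphi_i(x)$.

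Set $\tilde S=S+\sum_i\delta_i\varphi_i$, with $\delta_i>0$ so small that the series converges in $C^4$ and $\sum_i\delta_iK_i\le\frac12$. Then
\[
\tilde L\ge\tfrac12L+\delta_ic_i\varphi_i\qquad\text{for every }i ,
\]
and both sides vanish on $\sZ$. Compare Hessians in this inequality and in \eqref{ubar}. Every null vector $(y,v)$ of $\tilde q_z$ then satisfies $v=D\bar u(x)y$ and $D^2\varphi_i(x)y=0$ for all $i$.

{\it Step 3: the limit.} By Lemma \ref{lem:ARE}(iii), $\tilde\Sigma_z(t)$ increases to a solution $\Pi^-\ge0$ of \eqref{square} for $\tilde q_z$, with gain $\Theta^-$. Suppose that $(A+B\Theta^-)y=\mu y$ with $y\ne0$ and $\operatorname{Re}\mu>0$. The Hermitian extension of \eqref{square} gives
\[
\tilde q_z(y,\Theta^-y)+(\operatorname{Re}\mu)\,y^*\Pi^-y=0 .
\]
So $(y,\Theta^-y)$ is a null vector of $\tilde q_z$. Then $Dg(x)y=\mu y$ and all $D^2\varphi_i(x)y$ vanish, contradicting Step 2. By Lemma \ref{lem:ARE}(i), $\Pi^-$ is maximal, that is, $\Pi^-=P(z)-D^2\tilde S(x)$.

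For each $y$, the function $z\mapsto\la P(z)y,y\ra$ is now an increasing limit of continuous functions, hence lower semicontinuous. It is upper semicontinuous by Lemma \ref{lem:ARE}(ii), since a stabilizer at one point also stabilizes at nearby points. Thus $P$ is continuous, and Dini's theorem gives uniform convergence.
\end{proof}

\section{Selection of the Turnpike}\label{sec:select}

Our first main result holds on every sufficiently long time window, uniformly in the horizon.

\begin{theorem}\label{thm:select}
Let {\rm(H1)--(H4)} hold. For every $\delta>0$ there are $\e_\delta,K_\delta>0$ such that, for all $\e\le\e_\delta$, $T>0$ and $x\in\R^n$,
\begin{equation}\label{value}
\big|V_T^\e(x)-T(\ell^*+\e^2\kappa)\big|\le\delta\e^2T+K_\delta(1+|x|^2),
\end{equation}
and every nearly optimal pair satisfies
\begin{equation}\label{conc}
\frac1{t-s}\,\E\int_s^t\dist(Z(r),\sZ^*)^2dr\le\delta+\frac{K_\delta(1+|x|^2)}{\e^2(t-s)},\qquad0\le s<t\le T .
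\end{equation}
\end{theorem}

The main step is a lower bound valid for arbitrary controls.

\begin{proposition}\label{prop:lower}
Let {\rm(H1)--(H4)} hold. Let $F$ be continuous with at most quadratic growth, with $F\le U$ on $\sZ$, and let $\delta>0$. If $\e$ is small enough, depending on $F$ and $\delta$, then for all initial states, all controls and all $s\le t$,
\[
\E\int_s^t\big[\Lambda-\e^2(F-\kappa)\big]dr\ge-\delta\e^2(t-s)-K .
\]
\end{proposition}

\begin{proof}
Replacing $S$ by the function $\tilde S$ of Theorem \ref{thm:ric} changes the left side by at most $2\sup|S-\tilde S|$. The integrand becomes $\tilde L+\e^2(\tilde G-F)$. It is at least $-K\e^2$, because $|\tilde G-F|\le K(1+\tilde L)$. By Theorem \ref{thm:ric} we can fix $N\ge1$ with
\begin{equation}\label{N}
\frac1{2N}\int_0^N\la\tilde\Sigma_z(t)\sigma(z),\sigma(z)\ra dt+\tilde G(z)\ge U(z)-\frac\delta2,\qquad z\in\sZ .
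\end{equation}
Cutting $[s,t]$ into blocks of length $N$ and a remainder, we see that it suffices to prove
\begin{equation}\label{block}
\E\int_0^N\big[\e^{-2}\tilde L+\tilde G-F\big]dt\ge-\delta N
\end{equation}
for small $\e$, all initial states and all controls.

Suppose that \eqref{block} fails along a sequence $\e\to0$, whose index we omit. Then $\E\int_0^NL\,dt=O(\e^2)$, and so $\E\int_0^N\rho^2dt\to0$ by \eqref{basic}. Since $|f|\le K\rho$ and $|\sigma|\le K(1+\rho)$, every controlled process satisfies
\begin{equation}\label{slow}
\rho_0(x)^2+\sup_{t\le N}\E|X(t)-x|^2\le K_N\Big(\e^2+\E\int_0^N\rho^2dt\Big).
\end{equation}
Together with \eqref{ubar}, this shows that along a subsequence $Z$ converges in $L^2([0,N]\times\Omega)$ to a constant $z_0\in\sZ$. Hence $\E\int_0^N(\tilde G-F)dt\to N(\tilde G-F)(z_0)$.

Next we identify the fluctuations. Let $\bar x$ solve $\dot{\bar x}=g(\bar x)$ with $\bar x(0)=x$. By \eqref{ubar} and Gronwall's inequality, $Z-(\bar x,\bar u(\bar x))$ is $O(\e)$ in $L^2$. Thus $\check Z=(Z-\E Z)/\e$ is bounded in $L^2$. Along a further subsequence it converges weakly to a progressively measurable pair $(y,v)$. We have
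\[
|f(Z)-f(\E Z)-Df(z_0)(Z-\E Z)|\le K\big(|Z-z_0|+|\E Z-z_0|\big)|Z-\E Z|,
\]
and the right side is $o(\e)$ in $L^1$. Also $\sigma(Z)\to\sigma(z_0)$ in $L^2$. Subtract the mean from \eqref{state}, divide by $\e$ and pass to the limit. With $A,B$ taken at $z_0$, we obtain
\[
dy=(Ay+Bv)dt+\sigma(z_0)dW,\qquad y(0)=0 .
\]

Finally we expand $\tilde L$ around the mean. Given $\delta'>0$, there are $r,r'>0$ such that for $|z-z_0|\le r'$ and all $\zeta$,
\[
\tilde L(z+\zeta)\ge\tilde L(z)+\la\nabla\tilde L(z),\zeta\ra+\tilde q_{z_0}(\zeta)\mathbf1_{\{|\zeta|\le r\}}-\delta'|\zeta|^2 .
\]
For $|\zeta|\le r$ this is Taylor's formula. For $|\zeta|>r$ it holds because $\tilde L\ge0$, while $\tilde L(z)$ and $\nabla\tilde L(z)$ tend to $0$ as $r'\to0$. Apply it with $z=\E Z(t)$ and $\zeta=\e\check Z(t)$ at those times when $|\E Z(t)-z_0|\le r'$, and use $\tilde L\ge0$ at the other times. The linear term has mean zero and $\tilde L(z)\ge0$. Therefore
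\[
\e^{-2}\E\int_0^N\tilde L\,dt\ge\E\int_0^N\tilde q_{z_0}(\mathbf1_{\mathcal E}\check Z)dt-\delta'\E\int_0^N|\check Z|^2dt,
\]
where $\mathcal E=\{|\E Z-z_0|\le r',\ |Z-\E Z|\le r\}$. The measure of the complement of $\mathcal E$ tends to zero, so $\mathbf1_{\mathcal E}\check Z$ also converges weakly to $(y,v)$. Use weak lower semicontinuity, let $\delta'\to0$, and apply Lemma \ref{lem:ARE}(iii) and \eqref{N}. The lower limit of the left side of \eqref{block} is then at least $N[U(z_0)-F(z_0)-\delta/2]>-\delta N$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Take $z_0\in\sZ^*$. By Lemma \ref{lem:ARE}(ii) there is a stabilizer $\Theta'$ at $z_0$ with $\la(\Pi'-\Pi)\sigma(z_0),\sigma(z_0)\ra\le\delta$. Let $dY=(A+B\Theta')Ydt+\sigma(z_0)dW$ with $Y(0)=0$. The moments of $Y$ are bounded in time, and It\^o's formula gives
\[
\E\int_0^sq_{z_0}(Y,\Theta'Y)dt\le\tfrac s2\la\Pi'\sigma(z_0),\sigma(z_0)\ra .
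\]
The reference $z_0+\e(Y,\Theta'Y)$ has residuals $O(\e^2)$. Track it, and use Lemmas \ref{lem:track} and \ref{lem:cost} together with \eqref{DP} and \eqref{lip}. For small $\e$ we get
\begin{equation}\label{upper}
\hV_{\tau+s}(x)\le\hV_\tau(0)+\delta\e^2s+K_\delta(1+|x|^2),\qquad\tau,s\ge0 .
\end{equation}
The case $\tau=0$ gives the upper bound in \eqref{value}. Proposition \ref{prop:lower} with $F=\kappa$ gives the lower bound.

For a nearly optimal pair, \eqref{window}, \eqref{upper}, \eqref{lip} and \eqref{moment} yield
\[
\E\int_s^t\Lambda\,dr\le\delta\e^2(t-s)+K_\delta(1+|x|^2).
\]
Since $U$ is continuous, there is $c_\delta>0$ such that $F=\kappa+c_\delta[\dist(\cdot,\sZ^*)^2-\delta/2]$ satisfies $F\le U$ on $\sZ$. Apply the last display and Proposition \ref{prop:lower} for this $F$, both with $c_\delta\delta/4$ in place of $\delta$. This gives \eqref{conc}.
\end{proof}

\section{The Exponential Turnpike Property}\label{sec:exp}

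Throughout this section we assume (H1)--(H3) and the following hypothesis, which implies (H4) with $k=2$.

\medskip
\noindent{\bf(H5)} The set $\sM$ is a connected smooth submanifold of positive dimension without boundary, and $L\ge c\rho^2$ near $\sZ$. There is $z^*=(x^*,u^*)\in\sZ$ with $U(z)\ge U(z^*)+c|z-z^*|^2$ on $\sZ$.

\begin{theorem}\label{thm:exp}
Let {\rm(H1)--(H3)} and {\rm(H5)} hold. There are $K,\mu,\e_0>0$ such that for all $\e\le\e_0$, $T>0$ and $x\in\R^n$, every nearly optimal pair satisfies
\begin{equation}\label{exp}
\begin{aligned}
&\E|X(t)-x^*|^2+\E\int_t^{(t+1)\wedge T}|u(s)-u^*|^2ds\\
&\qquad\le K(1+|x|^2)\big[e^{-\mu\e t}+e^{-\mu\e(T-t)}\big]+K\e|\log\e|,\qquad0\le t\le T,
\end{aligned}
\end{equation}
and
\begin{equation}\label{avg}
\frac1T\,\E\int_0^T|Z(t)-z^*|^2dt\le K\e+\frac{K(1+|x|^2)}{\e T}.
\end{equation}
\end{theorem}

We begin with the geometry near $\sM$. Identify $\theta\in\sM$ with $z_\theta=(\theta,\bar u(\theta))\in\sZ$. The objects $A,B,R,q,\Pi,\Theta,U$ then become functions of $\theta$, where $\Pi$ is the maximal solution of \eqref{square}. Put $\cA=A+B\Theta$.

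In the variables $y$ and $v'=v-D\bar u\,y$, the linearized system is $\dot y=Dg\,y+Bv'$. The matrix $Dg$ vanishes on $T_\theta\sM$, and by (H5) the kernel of $q$ is $T_\theta\sM\times\{0\}$. So the LQ problem descends to $\R^n/T_\theta\sM$, where it is stabilizable and positive definite. The lift of its stabilizing solution solves \eqref{square}, with a closed-loop matrix that vanishes on $T_\theta\sM$ and is Hurwitz on the quotient. By Lemma \ref{lem:ARE}(i), this lift is $\Pi$. Thus $\Pi$, $\Theta$ and $U$ are smooth on $\sM$, and
\[
\ker\Pi=\ker\cA=T_\theta\sM,\qquad\R^n=T_\theta\sM\oplus E_\theta,\qquad E_\theta:=\operatorname{range}\cA .
\]
Let $\pi$ be the projection onto $T_\theta\sM$ along $E_\theta$. Then $\pi\cA=0$, $\Pi\pi=0$, and $\cA-\pi$ is Hurwitz. Since $(\cA,B)$ has rank $n$, the matrix $\pi B$ maps onto $T_\theta\sM$.

By the tubular neighborhood theorem, for $x$ near $\sM$ and any $u$ we can write
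\begin{equation}\label{coord}
x=\theta+y,\qquad u=\bar u(\theta)+\Theta y+w,
\end{equation}
with smooth maps $\theta=\theta(x)\in\sM$ and $y=y(x)\in E_\theta$. This is a linearized form of the projection along stable fibers used in \cite{Ka}. We have $\rho_0\asymp|y|$, $\rho\asymp|y|+|w|$, and $D\theta=\pi$ on $\sM$. Since $\pi\cA=0$ and $|f|\le K\rho$,
\begin{equation}\label{tang}
D\theta(x)f=\pi Bw+O(\rho^2),\qquad|D\theta(x)f|\le K(|w|+|y|^2).
\end{equation}
After shrinking the neighborhood, extend $\theta(\cdot)$ to a map in $C_c^\infty(\R^n;\R^n)$. Put
\[
h(x)=|\theta(x)-x^*|^2,\qquad\psi(x)=\rho_0(x)^2+\e|x-x^*|^2,\qquad\omega=\e^2|\log\e| .
\]
We also record that, by (H5) and \eqref{basic},
\begin{equation}\label{crude}
c\rho^2-K\e^2\le\Lambda\le K(\rho^2+\e^2).
\end{equation}

The first lemma is a strict dissipation inequality for the stochastic problem.

\begin{lemma}\label{lem:storage}
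There are a neighborhood $\sN$ of $\sM$ on which \eqref{coord} is valid, and $\Phi\in C^2(\R^n)$ with bounded Hessian and $\Phi\asymp\rho_0^2$, with the following properties. Put $\cD=|w|^2+|y|^3+\e^2h$ for $x\in\sN$, and $\cD=\rho^2$ otherwise. Then
\begin{align}
\Lambda+\cL\Phi&\ge c\cD-K\e^3&&\text{everywhere},\label{diss}\\
\Lambda+\cL\Phi&\ge(\tfrac12-K\sqrt\e)\la Rw,w\ra+\e^2(U(\theta)-\kappa)-K\e^3&&\text{if }\rho\le\sqrt\e .\label{diss2}
\end{align}
\end{lemma}

\begin{proof}
The function $\phi(x)=\frac12\la\Pi y,y\ra$ satisfies $\phi\asymp|y|^2$, $\nabla\phi=\Pi y+O(|y|^2)$ and $D^2\phi=\Pi+O(|y|)$. By \eqref{square},
\begin{equation}\label{cubic}
L+\la\nabla\phi,f\ra=\tfrac12\la Rw,w\ra+O(|y|^3+|w|^3).
\end{equation}
For small $|y|$, the left side is at least $c|w|^2-K|y|^3$ for all $w$. For small $w$ this follows from \eqref{cubic}. For the remaining $w$ it follows from $L\ge c\rho^2$ and $|\la\nabla\phi,f\ra|\le K|y|\rho$.

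To absorb the cubic error, let $\chi(0)=0$ and $\chi'(s)=[(1-\sqrt s/r)^+]^2$, with $r$ small. Put $\sN=\{\phi<r^2\}$ and $\Phi=\chi(\phi)$ on $\sN$. This function is $C^2$, and $D^2\Phi=\Pi+O(|y|)$. Moreover $1-\chi'(\phi)\ge c|y|/r$, and
\[
L+\la\nabla\Phi,f\ra=(1-\chi')L+\chi'\big(L+\la\nabla\phi,f\ra\big).
\]
The first term on the right is at least $c(1-\chi')|w|^2+c|y|^3/r$. So for a small fixed $r$ we obtain on $\sN$
\begin{equation}\label{gain}
L+\la\nabla\Phi,f\ra\ge c|y|^3+\max\big\{c|w|^2,\ (\tfrac12-K\rho)\la Rw,w\ra\big\}.
\end{equation}
The remaining terms of $\Lambda+\cL\Phi$ equal $\e^2[U(\theta)-\kappa+O(\rho+\rho^2)]$, and $U(\theta)-\kappa\ge ch$. For any $\delta>0$ we have
\[
\e^2(\rho+\rho^2)\le\delta|y|^3+K\e|w|^2+K_\delta\e^3\quad\text{on }\sN .
\]
This proves \eqref{diss2}, and \eqref{diss} for $x\in\sN$.

Outside $\sN$, let $\Phi$ be the constant $\chi(r^2)$ plus a small multiple of a smooth nonnegative function that vanishes near $\overline\sN$ and equals $|x|^2$ for large $|x|$. Then $\Phi\in C^2$, and \eqref{diss} holds there by \eqref{basic}.
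\end{proof}

Since $\e|y|^2\le|y|^3+\e^3$, we have
\begin{equation}\label{Dcontrols}
\e\rho^2+\e^2|z-z^*|^2\le K(\cD+\e^3).
\end{equation}
The next two lemmas bound the cost on intervals of length at least $1/\e$ from below and from above in terms of $\psi$.

\begin{lemma}\label{lem:below}
For every control and all $s,t$ with $t-s\ge1/\e$,
\[
\E\int_s^t\Lambda\,dr\ge c\,\E\psi(X(s))+c\,\E\int_s^t\cD\,dr-K\e^3(t-s).
\]
\end{lemma}

\begin{proof}
By \eqref{crude}, $\Lambda-\delta\Phi\ge c\cD-K\e^2$ for all small $\delta>0$. By \eqref{tang}, $|\la\nabla h,f\ra|\le K\sqrt h(|w|+|y|^2)$ on $\sN$. Hence $\e|\cL h|+\e^2h\le K(\cD+\e^3)$ everywhere. Define
\[
\Psi(r,x)=a(r)\Phi(x)+\delta\e b(r)h(x),\qquad a(r)=1-e^{-\delta(t-r)},\quad b(r)=1-e^{-\e(t-r)}.
\]
For a small fixed $\delta$, these bounds and \eqref{diss} give
\begin{align*}
\Lambda+(\partial_r+\cL)\Psi&=a(\Lambda+\cL\Phi)+(1-a)(\Lambda-\delta\Phi)+\delta\big[\e b\cL h-\e^2(1-b)h\big]\\
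&\ge c\cD-K\e^3-K\e^2e^{-\delta(t-r)}.
\end{align*}
Also $\Psi(t,\cdot)=0$ and $\Psi(s,\cdot)\ge c\psi$. Apply It\^o's formula and use $\e^2\le\e^3(t-s)$.
\end{proof}

\begin{lemma}\label{lem:above}
For all $x,x'\in\R^n$ and $s\ge1/\e$, there is a control with $X(0)=x$ such that
\[
\E\int_0^s\Lambda\,dt\le K\big[\psi(x)+\psi(x')+\e^3s+\omega\big],\qquad\E|X(s)-x'|^2\le K\big[\psi(x)+\psi(x')+\e^2\big].
\]
\end{lemma}

\begin{proof}
Let $\theta_0,\theta_1\in\sM$ be nearest points to $x,x'$. Then $\psi(x)\asymp|x-\theta_0|^2+\e|\theta_0-x^*|^2$, and similarly for $x'$.

Choose a smooth map $\Gamma:\R^{\dim\sM}\to\sM$ with $\Gamma(0)=x^*$, which is an embedding on $\{|\eta|\le3\}$ and constant outside a compact set. Take its image so close to $x^*$ that the Hurwitz matrices $\cA-\pi$ have a common quadratic Lyapunov function on it. Choose smooth, compactly supported matrix functions $F_1,F_2$ such that, at $\theta=\Gamma(\eta)$,
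\begin{equation}\label{lift}
\pi BF_1=D\Gamma,\qquad D\Gamma\,F_2=\pi\sigma(z_\theta)\qquad\text{for }|\eta|\le2 .
\end{equation}

{\it Step 1: endpoints near $x^*$.} Suppose that $\theta_i=\Gamma(\eta_i)$ with $|\eta_i|\le1$. In this step we only require $s\ge1/(2\e)$. Let $\bar\eta$ move linearly from $\eta_0$ to $0$ during the first $1/(4\e)$ units of time, move linearly from $0$ to $\eta_1$ during the last $1/(4\e)$ units, and vanish in between. Put $\alpha(t)=\e+(1+s-t)^{-1}$ and solve
\[
d\eta=\beta\,dt+\e F_2(\eta)dW,\qquad\beta=\dot{\bar\eta}-\alpha(\eta-\bar\eta),\qquad\eta(0)=\eta_0 .
\]
Since $(1/\alpha)'\ge-1$, ODE comparison gives $\int_0^t\exp(-2\int_r^t\alpha)dr\le1/\alpha(t)$. By the Burkholder--Davis--Gundy inequality, for every $p\ge2$,
\begin{equation}\label{eta}
\|\eta-\bar\eta\|_p^2\le\frac{K_p\e^2}\alpha\le K_p\e,\qquad\|\beta\|_p^2\le2|\dot{\bar\eta}|^2+K_p\e^2\alpha\le K_p\e^2 .
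\end{equation}
In particular $\mathbb P(|\eta(t)|>2)$ is bounded by a constant times any power of $\e$.

For the rest of this step, $\theta,w,y$ denote the following processes. Put $\theta=\Gamma(\eta)$ and $w=F_1(\eta)\beta$. With coefficients evaluated at $z_\theta$, let
\[
dy=\big[(\cA-\pi)y+(I-\pi)Bw\big]dt+\e(I-\pi)\sigma\,dW,\qquad y(0)=0 .
\]
All $O(\cdot)$ bounds below hold in every $L^p$, uniformly in time. The common Lyapunov function gives $y=O(\e)$. The drift and diffusion of $\theta$ are $O(\e)$, so
\[
d(\pi y)=[-\pi y+O(\e^2)]dt+O(\e^2)dW,
\]
and thus $\pi y=O(\e^2)$. By \eqref{lift}, the process $\xi=\theta+y$ satisfies
\[
d\xi=[\cA y+Bw+O(\e^2)]dt+[\e\sigma(z_\theta)+O(\e^2)]dW .
\]
Hence $z_\theta+(y,\Theta y+w)$ is a reference to which Lemma \ref{lem:cost} applies.

Since $\Pi\pi=0$, the drift of $\frac12\la\Pi y,y\ra$ is $\la\Pi y,\cA y+Bw\ra+\frac{\e^2}2\la\Pi\sigma,\sigma\ra+O(\e^3)$. Combining this with \eqref{square} and Lemma \ref{lem:cost}, we find for the tracking control
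\[
\E\int_0^s\Lambda\,dt\le\E\int_0^s\big[\tfrac12\la Rw,w\ra+\e^2(U(\theta)-\kappa)\big]dt+K\big[\E|X(0)-\theta_0|^2+\e^3s\big].
\]
We have $U(\theta)-\kappa\le K|\eta|^2$. By \eqref{eta}, the integral on the right is at most
\[
K\big[\e|\eta_0|^2+\e|\eta_1|^2+\e^3s+\e^2\log(1+s)\big],
\]
and $\log(1+s)\le|\log\e|+\e s$. This proves the first estimate. Since $\alpha(s)\ge1$, we have $\|\xi(s)-\theta_1\|_2\le K\e$, and Lemma \ref{lem:track} gives the second. The same argument applies when the starting time is shifted and the initial state is random.

{\it Step 2: general endpoints.} If $\theta_0\notin\Gamma(\{|\eta|\le1\})$, then $\psi(x)\ge c\e$. As $\sM$ is compact and connected, there is a path $\gamma$ in $\sM$ from $\theta_0$ to $x^*$ of duration $1/(4\e)$ and speed at most $K\e$. The reference $z_\gamma$ has residuals $O(\e)$. By Lemma \ref{lem:track} and \eqref{crude}, tracking it costs at most $K(|x-\theta_0|^2+\e)\le K\psi(x)$. At the end $\E|X-x^*|^2\le K(|x-\theta_0|^2+\e^2)$, and we continue with Step 1 from $\eta_0=0$.

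Likewise, if $\theta_1\notin\Gamma(\{|\eta|\le1\})$, we use Step 1 with $\eta_1=0$ and spend the last $1/(4\e)$ units of time tracking a path from $x^*$ to $\theta_1$.
\end{proof}

We also need an iteration of the kind used for deterministic turnpikes in \cite{DGSW}.

\begin{lemma}\label{lem:iter}
Suppose that $a_0,\dots,a_N,b\ge0$ satisfy $\sum_{l=i}^ja_l\le K_0[a_i+(j-i+1)b]$ for $0\le i\le j\le N$. Then $a_N\le K(e^{-cN}a_0+b)$, where $K$ and $c$ depend only on $K_0$.
\end{lemma}

\begin{proof}
Fix an integer $J\ge2K_0^2$. If $i+J\le N$, some $l\in[i,i+J]$ has $a_l\le K_0(a_i/J+b)$. Then $a_{i+J}\le K_0[a_l+(J+1)b]\le a_i/2+Kb$. Iterate, and use the hypothesis once more for the final incomplete step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
{\it Step 1: comparison with the minimum.} For $\tau>0$ the function $\hV_\tau$ is continuous and coercive, and $\hV_0=-S$. So $\hV_\tau$ attains its minimum $\uV(\tau)$ at some point $x_\tau$. We claim that
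\[
\hV_\tau(x)\le\uV(\tau)+K\big[|x-x_\tau|^2+\rho_0(x_\tau)^2\big].
\]
If $\rho_0(x_\tau)\le1$, this follows from \eqref{semi} at $x_\tau$ and from $\hV_\tau(2x_\tau-x)\ge\uV(\tau)$. Otherwise it follows from \eqref{lip}. Lemma \ref{lem:above} with $x'=x_\tau$ and \eqref{DP} now give
\begin{equation}\label{harnack}
\hV_{\tau+s}(x)\le\uV(\tau)+K\big[\psi(x)+\psi(x_\tau)+\e^3s+\omega\big],\qquad s\ge1/\e .
\end{equation}
By \eqref{window}, every nearly optimal pair therefore satisfies
\begin{equation}\label{harnack2}
\E\int_s^t\Lambda\,dr\le K\big[\E\psi(X(s))+\psi(x_{T-t})+\e^3(t-s)+\omega\big],\qquad t-s\ge1/\e .
\end{equation}

{\it Step 2: location of the minimum.} We show that
\begin{equation}\label{minloc}
\psi(x_\tau)\le K(\e e^{-\mu\e\tau}+\omega),\qquad\tau\ge3/\e .
\end{equation}
For integers $i\ge1$, the estimates \eqref{crude} and \eqref{slow} and the identity \eqref{DP} give
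\[
\uV(i)\ge\uV(i-1)+c\rho_0(x_i)^2-K\e^2 .
\]
On the other hand, $\uV(\lceil1/\e\rceil)\le\uV(0)+K$ by \eqref{harnack}. So some $\tau_0\le2/\e$ has $\rho_0(x_{\tau_0})^2\le K\e$, and hence $\psi(x_{\tau_0})\le K\e$.

Choose $\tau_0<\dots<\tau_N=\tau$ with gaps in $[1/\e,2/\e]$, and put $a_l=\psi(x_{\tau_l})$. Lemma \ref{lem:below} with \eqref{DP}, and \eqref{harnack} at $x=x^*$, give respectively
\[
\uV(\tau_l)-\uV(\tau_{l-1})\ge ca_l-K\e^2,\qquad\uV(\tau_j)-\uV(\tau_i)\le K[a_i+(j-i)\omega].
\]
Sum the first inequality over $i<l\le j$. Lemma \ref{lem:iter} with $b=\omega$ then yields \eqref{minloc}.

{\it Step 3: the state.} If $t\notin[2/\e,T-4/\e]$, then \eqref{exp} follows from \eqref{moment}. So let $t$ belong to this interval. By \eqref{harnack2}, \eqref{minloc} and \eqref{crude}, we have $\E\int_0^{1/\e}\rho^2dr\le K(1+|x|^2)$. Thus some $t_0\le1/\e$ satisfies $\E\psi(X(t_0))\le K\e(1+|x|^2)$.

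Choose $t_0<\dots<t_N=t$ with gaps in $[1/\e,2/\e]$. Put $t_{N+1}=t+1/\e$ and
\[
a_l=\E\psi(X(t_l)),\qquad b=\e e^{-\mu\e(T-t)}+\omega .
\]
Apply Lemma \ref{lem:below} on each interval $[t_l,t_{l+1}]$ with $i\le l\le j$, and apply \eqref{harnack2} and \eqref{minloc} on their union. This gives
\begin{equation}\label{chain}
\sum_{l=i}^ja_l+\E\int_{t_i}^{t_{j+1}}\cD\,dr\le K[a_i+(j-i+1)b],\qquad0\le i\le j\le N .
\end{equation}
By Lemma \ref{lem:iter}, after decreasing $\mu$,
\begin{equation}\label{psi}
\E\psi(X(t))\le K\big[\e(1+|x|^2)e^{-\mu\e t}+\e e^{-\mu\e(T-t)}+\omega\big].
\end{equation}
Division by $\e$ proves the bound on the state in \eqref{exp}.

{\it Step 4: the control and the average.} We have $|u-u^*|^2\le K(\rho^2+|x-x^*|^2)$. By \eqref{Dcontrols}, and \eqref{chain} with $i=j=N$,
\[
\E\int_t^{t+1}\rho^2dr\le K\e^{-1}(a_N+b).
\]
This completes the proof of \eqref{exp}. If $T\ge6/\e$, then Lemma \ref{lem:below}, \eqref{harnack2}, \eqref{minloc} and \eqref{psi} give
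\begin{equation}\label{Davg}
\E\int_{2/\e}^{T-3/\e}\cD\,dr\le K\big[\e(1+|x|^2)+\e^3T\big].
\end{equation}
Now \eqref{avg} follows from \eqref{Dcontrols} on this interval and from \eqref{moment} on the rest of $[0,T]$. For $T<6/\e$ it follows from \eqref{moment} alone.
\end{proof}

\begin{remark}\label{rem:sharp}
The term $K\e$ in \eqref{avg} has the right order whenever $\pi\sigma(z^*)\ne0$. Indeed, $D^2h(x^*)=2\pi^\top\pi$, so \eqref{tang} gives
\[
\cL h\ge\e^2|\pi\sigma(z^*)|^2-K\e^2\big(|z-z^*|+|z-z^*|^2\big)-K|z-z^*|\sqrt\cD .
\]
Average over $[2/\e,T-3/\e]$ and let $T\to\infty$. The mean of $\cL h$ tends to zero because $h$ is bounded. By \eqref{avg}, \eqref{Davg} and the Cauchy--Schwarz inequality, the lower limit of the left side of \eqref{avg} is at least $c\e$.
\end{remark}

Our last theorem describes how the turnpike is reached. Since $\pi B$ maps onto $T_\theta\sM$, the formula
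\[
|\xi|_\theta^2=\min\{\la Rw,w\ra:\ \pi Bw=\xi\},\qquad\xi\in T_\theta\sM,
\]
defines a smooth Riemannian metric on $\sM$. For locally absolutely continuous paths $\gamma$ in $\sM$, set
\[
I(\gamma)=\int_0^\infty\big[\tfrac12|\dot\gamma|_\gamma^2+U(\gamma)-\kappa\big]ds .
\]

\begin{theorem}\label{thm:path}
Let {\rm(H1)--(H3)} and {\rm(H5)} hold, and let $x\in\sM$. Consider nearly optimal pairs starting at $x$ along a sequence with $\e\to0$ and $\e T\to\infty$. Then the laws of the processes $s\mapsto X((s/\e)\wedge T)$ are tight on $C([0,\infty);\R^n)$. Every limit law is concentrated on the minimizers of $I$ among paths in $\sM$ starting at $x$.
\end{theorem}

In particular $X(t)\to x$ in probability when $t=o(1/\e)$. So the rate $\mu\e$ in \eqref{exp} cannot be replaced by one of larger order.

\begin{proof}
Let $I_*$ be the infimum of $I$ over paths starting at $x$. A path of finite action comes arbitrarily close to $x^*$. Hence $I_*$ is approached by paths $\gamma$ that are smooth on some interval $[0,b_0]$ and equal $x^*$ from time $b_0$ on. Fix such a path.

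{\it Step 1: upper bound.} Evaluate all coefficients along $\gamma$. Let $w_0$ be the minimizer in the definition of $|\dot\gamma|_\gamma$, and put
\[
y_0=-(\cA-\pi)^{-1}(I-\pi)Bw_0,\qquad v_0=\Theta y_0+w_0 .
\]
Then $Ay_0+Bv_0=\dot\gamma$, and \eqref{square} gives $q(y_0,v_0)=\frac12|\dot\gamma|_\gamma^2$.

Let $(\Pi^\delta,\Theta^\delta)$ be the stabilizing solution of \eqref{square} for the positive definite form $q+\delta|y|^2$. By Lemma \ref{lem:ARE} and Dini's theorem, $\Pi^\delta$ decreases to $\Pi$ uniformly on $\sM$ as $\delta\downarrow0$. With coefficients at $\gamma(\e t)$, let $dY=(A+B\Theta^\delta)Ydt+\sigma\,dW$ and $Y(0)=0$. For small $\e$, the drift of $\frac12\la\Pi^\delta Y,Y\ra$ is at most
\[
-q(Y,\Theta^\delta Y)-\tfrac\delta2|Y|^2+\tfrac12\la\Pi^\delta\sigma,\sigma\ra .
\]
So $Y$ is a centered Gaussian process with bounded variance, and $\E\int q(Y,\Theta^\delta Y)dt\le\frac12\int\la\Pi^\delta\sigma,\sigma\ra dt$ on $[0,b_0/\e]$.

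The reference $z_\gamma+\e(y_0+Y,\,v_0+\Theta^\delta Y)$, with $\gamma,y_0,v_0$ taken at time $\e t$, has residuals $O(\e^2)$. By Lemma \ref{lem:cost}, tracking it on $[0,b_0/\e]$ costs at most $\e[I(\gamma)+o(1)]$, as first $\e\to0$ and then $\delta\to0$. At the final time, $\E\psi(X)=O(\e^2)$. Now fix $b_1\ge b_0+1$, and apply \eqref{DP}, \eqref{harnack} and \eqref{minloc} to obtain
\[
\hV_T(x)\le\uV(T-b_1/\e)+\e[I(\gamma)+o(1)].
\]
By \eqref{window}, the nearly optimal pairs satisfy
\begin{equation}\label{action1}
\limsup\e^{-1}\E\int_0^{b_1/\e}\Lambda\,dt\le I(\gamma).
\end{equation}
Adding $\cL\Phi$ to the integrand adds $\e^{-1}\E\Phi(X(b_1/\e))\le Ke^{-\mu b_1}+o(1)$, by \eqref{psi}. Also $\Lambda+\cL\Phi\ge-K\e^3$. Let $b_1\to\infty$ and then $I(\gamma)\to I_*$. For every $b>0$ we get
\begin{equation}\label{action2}
\limsup\e^{-1}\E\int_0^{b/\e}(\Lambda+\cL\Phi)dt\le I_*,\qquad\E\int_0^{b/\e}\rho^2dt\le K_b\e ,
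\end{equation}
where the second bound comes from \eqref{action1} and \eqref{crude}.

{\it Step 2: compactness.} By \eqref{action2} and $|f|\le K\rho$, the drift part of $X(\cdot/\e)$ is bounded in $L^2(\Omega;H^1(0,b))$. The supremum of the martingale part is $O(\sqrt\e)$ in $L^2$. Hence the laws are tight, and by \eqref{action2} every limit is carried by paths in $\sM$. Pass to a subsequence along which $X(\cdot/\e)$ converges in law to a random path $\gamma^\infty$.

Let $\beta(s)$ be the value of $\e^{-1}\pi Bw\mathbf1_{\{\rho\le\sqrt\e\}}$ at $Z(s/\e)$, in the coordinates \eqref{coord}. Put
\[
\gamma^\e(s)=x+\int_0^s\beta\,dr,\qquad\theta^\e(s)=\theta(X(s/\e)).
\]
By \eqref{tang}, $|D\theta f-\e\beta|\le K\e^{-1/2}\rho^2$. So It\^o's formula and \eqref{action2} give $\E\sup_{[0,b]}|\theta^\e-\gamma^\e|\to0$. Consequently $(\theta^\e,\gamma^\e)$ converges in law to $(\gamma^\infty,\gamma^\infty)$.

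{\it Step 3: lower bound.} Extend the metric to a continuous, uniformly positive definite matrix field on $\R^n$. Extend $U-\kappa$ to a bounded, continuous, nonnegative function. By \eqref{action2}, the set $\{\rho>\sqrt\e\}$ has $ds\times d\mathbb P$ measure $O(\e)$. Use \eqref{diss} on this set and \eqref{diss2} on its complement. Then \eqref{action2} gives
\[
\limsup\E\int_0^b\big[\tfrac12|\dot\gamma^\e|_{\theta^\e}^2+U(\theta^\e)-\kappa\big]ds\le I_* .
\]
The integral is a nonnegative functional of $(\theta^\e,\gamma^\e)$, and it is lower semicontinuous for uniform convergence. Pass to the limit in law and let $b\to\infty$. We obtain $\E I(\gamma^\infty)\le I_*$. Since $I(\gamma^\infty)\ge I_*$, equality holds almost surely.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Under (H1)--(H4), the Riccati penalty found in \cite{SWY} for LQ problems also determines the small-noise turnpike of a nonlinear problem. One first minimizes the running cost over the steady states, and then minimizes the penalty over the resulting set. Under (H5), the penalty is also the potential that moves the state along this set toward the turnpike, on the time scale $1/\e$.

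Several questions remain. We do not know whether the logarithm in \eqref{exp} can be removed. It comes from the final steering in Lemma \ref{lem:above} and is absent from \eqref{avg}. Our estimates compare the optimal pair with a point, and we have not proved convergence to a stationary law for fixed $\e$. Finally, the proofs use the global condition (H2) and a smooth storage function, and they do not cover problems whose noise-free optimal regime is not stationary.

\end{document}
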